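\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\PB}{$\mathrm{ParaBlock}$++}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\begin{document}

\title{A Short Convergence Proof for ParaBlock++: Blockwise Hierarchical Federated Learning from a One-Round Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blockwise hierarchical federated learning (HFL), each cluster of clients trains one block of a shared model. Wang and Tan recently stated convergence guarantees for such a method, \PB{}, by adapting the block stochastic gradient analysis of Xu and Yin. This paper gives a shorter, self-contained proof. We add up the elementary one-step inequalities of the individual clients and examine the objective only once per global round, at the average iterate of that round. This yields the main convex bound under the original assumptions, without a descent inequality or a cap on the learning rate, and it determines a constant that the original proof leaves unspecified. That constant is finite when the heterogeneity is at most proportional to the learning rate. A two-variable example shows that no finite constant exists in general, so bounded heterogeneity alone does not give convergence. The same proof shows that it does suffice for smooth clients and equally weighted clusters if the blocks are reassigned at random. We also give short proofs of the strongly convex and non-convex guarantees, with the corrections they require.
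\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) over sixth-generation (6G) networks is expected to reach clients whose only connection is a satellite link. Such clients have little bandwidth and computing power, which makes it attractive to split the model into blocks and give one block to each geographical cluster. The \PB{} framework of Wang and Tan \cite{pb} follows this design. Clients take local stochastic steps on their block, a satellite averages their copies, and the blocks are refreshed in turn as in block coordinate descent (BCD).

The main theoretical result of \cite{pb}, its Theorem 1, bounds the optimality gap of a convex objective by a multiple of $(1+\ln T)/\sqrt{T+1}$ after $T$ global rounds. Two companion theorems treat strongly convex and non-convex objectives. The proofs follow the objective value through every local step. They import from \cite{bsg} a combination of blockwise descent and proximal inequalities, together with the estimates of its error terms. The result is then averaged over tuples of clients and over each level of the hierarchy.

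We observe that the objective need not be followed inside a round. Each client satisfies a one-step inequality that involves only its own block, whatever the other blocks are doing. These inequalities telescope, and averaging at the satellite only improves them. Their sum is, up to a gradient error, the linearization of the loss at the average iterate of the round. Convexity at that single point completes the argument.

One qualification is necessary. The bound in \cite{pb} contains a constant $M$ that is meant to account for data heterogeneity but is never defined. We prove the bound with an explicit $M$, which can be infinite. \emph{If the theorem is read as promising a finite constant whenever the heterogeneity is bounded, it is false} for the fixed assignment of blocks analyzed in \cite{pb}. Our contributions are as follows:
\begin{itemize}
\item We prove the convex bound from two short lemmas and quote no convergence result. The proof allows arbitrary learning rates and treats subgradient, projected, and proximal steps together.
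\item We derive the $O(1/T)$ rate for strongly convex objectives from the same inequality and find the exact range of learning rates for which it holds. We also give a short proof of the non-convex guarantee under a decay condition on the heterogeneity.
\item We give counterexamples showing that none of the three guarantees holds under bounded heterogeneity alone. We then recover the two convex rates without any decay condition by reassigning the blocks at random.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:hfl} describes the algorithm. Section \ref{sec:conv} states the results, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:concl} concludes. The entire proof of the main theorem is in Appendices A and B.

\section{Related Work}\label{sec:related}

\subsection{Block Stochastic Gradient Methods}

The closest works are \cite{pb}, its preliminary version \cite{hafl}, which omits the proofs, and the analysis of Xu and Yin \cite{bsg}. The latter assumes that the gradient bias \emph{relative to the global loss} is at most proportional to the learning rate. The corresponding assumption in \cite{pb} measures the bias relative to the client's own loss, and so does not control heterogeneity. Treating a whole cycle as one perturbed step is familiar from incremental subgradient methods \cite{nedic}. Tran and Vicente \cite{tran} recently used this approach for a smooth block method, with the start of the cycle as the reference point. We use the average of the round instead. No correction is then needed to move the regularizer or the output to the reference point.

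\subsection{Stochastic Approximation and Local Updates}

Our individual tools are standard, and the simplification lies in how they are combined. Telescoping squared distances is the regret argument of \cite{zinkevich}. Absorbing the noise and the nonsmooth term into the squared step length follows \cite{lan} and also appears in \cite{bsg}. Drift bounds are common in the analysis of asynchronous and local methods \cite{mania,stich}. Weighted averaging, the induction for the $O(1/T)$ rate, and the failure of that rate for small learning rates are found in \cite{njls}. Comparing with a point on the segment towards the optimum is a device used in \cite{nesterov}. The last step of our non-convex proof reproves a known fact about sequences \cite{bt,li}, for which we claim no novelty.

\subsection{Submodel Training with Heterogeneous Data}

Random assignment of submodels is used in independent subnetwork training \cite{ist} and in its hierarchical version \cite{hist}. Shulgin and Richt\'arik \cite{shulgin} showed on quadratic problems that independent subnetwork training can have an irreducible bias. Our first counterexample is in the same spirit, although its bias comes from tying each block to one cluster.

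\section{Hierarchical FL Problem Formulation}\label{sec:hfl}

\subsection{Objective Functions}

The model is $x=(x_1,\ldots,x_s)\in\mathcal X=\prod_i\mathcal X_i$, where each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex. The objective is
\[
\Phi(x)=F(x)+\sum_{i=1}^s r_i(x_i),
\]
with global loss $F$ and convex regularizers $r_i$. Block $i$ is trained by cluster $\mathcal C_i$, whose satellite we count as a client. Client $j$ has a loss $f_j$ and a weight $p_j\ge0$, its share of the cluster's data, so that $\sum_{j\in\mathcal C_i}p_j=1$. The cluster loss is $\bar f_i=\sum_{j\in\mathcal C_i}p_jf_j$. We write $\nabla_i$ for the gradient with respect to $x_i$.

\subsection{Hierarchical Update Rules}

Training starts at a deterministic $x^0\in\mathcal X$. Global round $t\ge0$ visits the blocks in any prescribed order. Each block undergoes $E$ cluster rounds of $H$ local steps with learning rate $\alpha^t>0$.

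\noindent\textit{1) Client update}. At step $(t,e,h)$, client $j\in\mathcal C_i$ holds a \emph{copy} $x_{i,j}^{t,e,h}$ of block $i$. Its full model $y_{i,j}^{t,e,h}$ consists of this copy, of $x_l^{t+1}$ for the blocks $l$ already visited, and of $x_l^t$ for the others. It draws a mini-batch estimate $\tilde g_{i,j}^{t,e,h}$ of $g_{i,j}^{t,e,h}=\nabla_if_j(y_{i,j}^{t,e,h})$ and sets
\begin{equation}\label{eq:step}
x_{i,j}^{t,e,h+1}=P_{\mathcal X_i}\Big(x_{i,j}^{t,e,h}-\alpha^t\big(\tilde g_{i,j}^{t,e,h}+v_{i,j}^{t,e,h}\big)\Big).
\end{equation}
Here $P_{\mathcal X_i}$ is the Euclidean projection, and $v_{i,j}^{t,e,h}$ is a subgradient of $r_i$ at either the old or the new copy. The first choice, with $\mathcal X_i=\mathbb R^{n_i}$, is the update rule of \cite{pb}. The second is the proximal step, which the proof in \cite{pb} also allows.

\noindent\textit{2) Cluster update}. Every client starts cluster round $e$ from $x_{i,j}^{t,e,0}=x_i^{t,e}$. The round ends with $x_i^{t,e+1}=\sum_{j\in\mathcal C_i}p_jx_{i,j}^{t,e,H}$.

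\noindent\textit{3) Global update}. Block $i$ enters round $t$ as $x_i^{t,0}=x_i^t$ and leaves it as $x_i^{t+1}=x_i^{t,E}$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Notations}

Let $K=EH$, and let $\rms{U}=(\Ex\|U\|^2)^{1/2}$, which is a norm on random vectors. For a single local step we drop the indices. Thus $w$ and $w^+$ are the old and new copies in Eq. \eqref{eq:step}, the symbols $y,g,\tilde g,v$ are as above, and $\varepsilon=\tilde g-g$. The average of a quantity $U$ over all local steps on block $i$ in round $t$ is
\[
\Av_i[U]=\frac1K\sum_{e=0}^{E-1}\sum_{h=0}^{H-1}\sum_{j\in\mathcal C_i}p_j\,U_{i,j}^{t,e,h}.
\]
The average iterate of round $t$ and the output after $T$ rounds are
\[
\bar x_i^{t+1}=\Av_i[w^+],\qquad
\tilde x^T=\frac{\sum_{t<T}\alpha^t\bar x^{t+1}}{\sum_{t<T}\alpha^t}.
\]
In the convex results, $x^*$ minimizes $\Phi$ over $\mathcal X$, and $a_t=\Ex\|x^t-x^*\|^2$.

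\subsection{Assumptions}

We keep the assumptions of \cite{pb} and their numbering. Assumptions 3--8 apply to every local step of every round $t$.

\noindent\textbf{Assumption 1}. $\inf\Phi>-\infty$.

\noindent\textbf{Assumption 2}. Each $\nabla_iF$ is $L$-Lipschitz, and each $r_i$ is $L_r$-Lipschitz.

\noindent\textbf{Assumption 3}. The noise $\varepsilon$ has mean zero given everything computed before its mini-batch is drawn.

\noindent\textbf{Assumption 4}. $\rms{\varepsilon}\le\sigma^t$, with $\sigma=\sup_t\sigma^t<\infty$.

\noindent\textbf{Assumptions 5 and 6}. $\|g-\nabla_i\bar f_i(y)\|\le\delta_1^t$ and $\|\nabla_i\bar f_i(y)-\nabla_iF(y)\|\le\delta_2^t$, for bounded sequences $\delta_1^t$ and $\delta_2^t$.

\noindent\textbf{Assumption 7}. $\|\Ex\varepsilon\|\le A\alpha^t$ for some $A>0$.

\noindent\textbf{Assumption 8}. Every copy satisfies $\rms{x_{i,j}^{t,e,h}}\le\rho$.

Assumption 7 follows from Assumption 3 and is not used. Assumptions 5 and 6 enter only through
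\begin{equation}\label{eq:bias}
\|g-\nabla_iF(y)\|\le\delta^t:=\delta_1^t+\delta_2^t.
\end{equation}
With $\delta=\sup_t\delta^t$, our constants are
\begin{gather*}
G=\sigma+\delta+L_r+\sqrt sL\rho+\max_i\|\nabla_iF(0)\|,\qquad B=2\sqrt sKG,\qquad \Lambda=s(\rho+\|x^*\|),\\
D_0=s(\sigma^2+4L_r^2)+\Lambda LB,\qquad D=D_0+\Lambda\sup_t\frac{\delta^t}{\alpha^t}.
\end{gather*}
The constant $D_0$ is always finite, while $D$ is finite when $\delta^t=O(\alpha^t)$.

\subsection{Convergence Results}

\noindent\textbf{Theorem 1} (Convex objectives). Let Assumptions 1--8 hold and let $F$ be convex. For all positive learning rates and all $T\ge1$,
\begin{equation}\label{eq:general}
\Ex\big[\Phi(\tilde x^T)-\Phi(x^*)\big]\le
\frac{1}{\sum_{t<T}\alpha^t}\Big(\frac{\|x^0-x^*\|^2}{2K}+\sum_{t<T}\alpha^t\big(D_0\alpha^t+\Lambda\delta^t\big)\Big).
\end{equation}
In particular, for $\alpha^t=\theta/\sqrt{t+1}$ with any $\theta>0$, and for $T\ge3$,
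\begin{equation}\label{eq:main}
\Ex\big[\Phi(\tilde x^T)-\Phi(x^*)\big]\le\frac{\theta(\ln T+1)}{\sqrt{T+1}}\,D+\frac{\|x^0-x^*\|^2}{2EH\theta\sqrt{T+1}}.
\end{equation}
Eq. \eqref{eq:main} holds for $T=1,2$ as well if $D$ is enlarged to $2D+a_0/(2K\theta^2)$.

\medskip
Eq. \eqref{eq:main} is the inequality of \cite[Theorem 1]{pb}, whose constant is
\[
D(x^*)=\sup_t\Big\{\frac{s(4L_r^2+(\sigma^t)^2)}{1-L\alpha^t}+\sqrt s\,(\|x^*\|+\rho)(A+LM)\Big\},\qquad \theta<1/L,
\]
with $M$ unspecified. The choice $M=\sqrt s\,\big(B+\sup_t\delta^t/(L\alpha^t)\big)$ gives $D\le D(x^*)$. Section \ref{sec:ex} shows that neither the heterogeneity term nor the factor $K$ in $B$ can be removed.

\medskip
\noindent\textbf{Theorem 2} (Strongly convex objectives). In the setting of Theorem 1, let $\Phi$ be $\mu$-strongly convex on the whole space, let $\alpha^t=\theta/(t+1)$, and put $q=K\mu\theta$. If $q>1$, then for all $T\ge0$,
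\begin{equation}\label{eq:strong}
\Ex\|x^T-x^*\|^2\le\frac{8KD\theta^2}{(q-1)(T+1)}.
\end{equation}
If $1/2<q\le1$ and $D<\infty$, the left side is still $O(1/T)$.

\medskip
Theorem 2 of \cite{pb} has two cases, according to the value of $\hat A=q/(2+2\mu\theta)$. For $\hat A>1$ its bound is $4KD(x^*)\theta^2/((\hat A-1)T)$, which follows from Eq. \eqref{eq:strong} because $q-1\ge2(\hat A-1)$. Its case $\hat A\le1$ is false as stated, since the rate $O(1/T)$ can fail for every $q\le1/2$.

\medskip
\noindent\textbf{Theorem 3} (Non-convex objectives). Let Assumptions 1--8 hold with $r_i=0$ and $\mathcal X_i=\mathbb R^{n_i}$. Suppose that $\sum_t\alpha^t=\infty$, $\sum_t(\alpha^t)^2<\infty$, and $\sum_t\alpha^t(\delta^t)^2<\infty$. Then, as $t\to\infty$,
\[
\Ex\|\nabla F(x^t)\|^2\to0\qquad\text{and}\qquad \Ex\|g_{i,j}^{t,e,h}\|\le\delta^t+o(1)\quad\text{for all }e,h,i,j.
\]

When $\delta^t=O(\alpha^t)$, the third condition is automatic and we obtain the conclusion $\Ex\|g_{i,j}^{t,e,h}\|\to0$ of \cite[Theorem 3]{pb}.

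The training procedure of \cite{pb} draws a permutation in every round, and its analysis treats this as the order of the updates. If the permutation also decides which cluster trains which block, the heterogeneity need not decay.

\medskip
\noindent\textbf{Theorem 4} (Shuffled assignment). Suppose that $F=\frac1s\sum_i\bar f_i$, that every $\nabla_if_j$ is $L$-Lipschitz, and that $\|\nabla_if_j-\nabla_iF\|\le\delta$ everywhere. In round $t$, let block $i$ be trained by cluster $\pi^t(i)$, where $\pi^t$ is a uniform random permutation independent of the past. Let Assumptions 1--8 hold in round $t$ conditionally on $\pi^t$. Then Eqs. \eqref{eq:main} and \eqref{eq:strong} hold, under their respective convexity and learning rate hypotheses, with the finite constant $D_0+s\delta KG$ in place of $D$.

\section{Counterexamples}\label{sec:ex}

All examples have scalar unconstrained blocks and $r_i=0$. They satisfy Assumptions 1--8 and use learning rates below $1/L$.

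\subsection{Impact of Data Heterogeneity}

Take two clusters with one client each, exact gradients, and
\[
f_1(x)=\tfrac12\|x-(1,-1)\|^2,\qquad f_2(x)=\tfrac12\|x+(1,-1)\|^2,\qquad F(x)=\tfrac12(f_1+f_2)(x)=\tfrac12\|x\|^2+1.
\]
Since $\nabla_1f_1=x_1-1$ and $\nabla_2f_2=x_2-1$, the algorithm never leaves $x^0=(1,1)$, whatever the update order. The assumptions hold with $L=\rho=\delta_2^t=1$ and $\sigma=\delta_1^t=0$. However, $x^*=0$, so for every $T$,
\[
\Phi(\tilde x^T)-\Phi(x^*)=1,\qquad \|x^T-x^*\|^2=2.
\]
Hence Theorems 1 and 2 of \cite{pb} fail for every finite constant $D(x^*)$. The heterogeneity term of Eq. \eqref{eq:general} equals $\Lambda\delta=2$ here, so it is sharp within a factor of two.

For Theorem 3 of \cite{pb}, take one cluster with $H=1$, exact gradients, and two equally weighted clients with losses $\frac12(x\pm1)^2$. From $x^0=0$ every aggregate is $0$, and every client gradient has norm $1$.

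\subsection{Impact of the Learning Rate}

Take one client with sample loss $\frac12(x-\xi)^2$, where $\xi$ is a fresh uniform sign at each step. Then $L=\mu=\sigma=1$ and $\delta=0$. Let $x^0=0$ and $\alpha^t=\theta/(t+1)$ with $q=K\theta\le1/2$. The iterates stay in $[-1,1]$. Keeping only the variance from the last step of each round gives
\[
a_T\ge\sum_{m=1}^T\frac{\theta^2}{m^2}\prod_{l=m+1}^T\Big(1-\frac\theta l\Big)^{2K}\ge c_0\,T^{-2q}\sum_{m=1}^Tm^{2q-2}
\]
for some $c_0>0$, by $\ln(1-\tau)\ge-\tau-\tau^2$ on $[0,1/2]$. Thus $Ta_T\to\infty$, and the threshold $q>1/2$ in Theorem 2 is exact.

\subsection{Impact of $E$ and $H$}

Give both clusters the loss $F=\frac12(x_1-x_2)^2+\frac12x_2^2\ge\frac14x_1^2$, with exact gradients. Let $x^0=(1,1)$, visit block 1 first, and take $\alpha^t=\theta/\sqrt{t+1}$ with $\theta=36/K$ and $K$ large. The iterates stay in $[0,1]^2$, and block 1 does not move in round 0. For $T=3$ this gives $\tilde x_1^T\ge1/3$, so the left side of Eq. \eqref{eq:main} is at least $1/36$. Its last term equals $1/72$. Any valid constant in Eq. \eqref{eq:main} is therefore $\Omega(1/\theta)=\Omega(K)$.

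\section{Conclusion and Future Work}\label{sec:concl}

The convex analysis of \PB{} reduces to a drift bound and one inequality per global round. The short proof also shows where heterogeneity enters: a block that always sees the same cluster inherits the bias of that cluster. Random reassignment removes this bias. Its cost in satellite communication remains to be studied, as does the removal of Assumption 8.

\appendices
\section*{Appendix A: Technical Lemmas}

Throughout the appendices, $\alpha=\alpha^t$ and $z=\bar x^{t+1}$. A \emph{round-$t$ point} is a random vector each of whose blocks is a fixed convex combination of the copies of that block in round $t$. The vectors $x^t$, $x^{t+1}$, $z$, and all the local models $y$ are round-$t$ points.

\medskip
\noindent\textbf{Lemma A.1} (Drift). In the norm $\rms{\cdot}$, every copy of block $i$ in round $t$ is within $KG\alpha$ of $x_i^t$. Hence every round-$t$ point is within $B\alpha/2$ of $x^t$, and any two are within $B\alpha$ of each other.

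\noindent\textit{Proof}. Assumption 8 gives $\rms y\le\sqrt s\rho$, so $\rms{\nabla_iF(y)}\le\|\nabla_iF(0)\|+\sqrt sL\rho$. With Eq. \eqref{eq:bias}, Assumption 4, and $\|v\|\le L_r$, this yields $\rms{\tilde g+v}\le G$. Projection is nonexpansive, so each of the $K$ successive steps increases the largest distance of a copy from $x_i^t$ by at most $G\alpha$. Averaging does not increase it. \hfill\qedsymbol

\medskip
\noindent\textbf{Lemma A.2} (One round). If $F$ is convex, then
\begin{equation}\label{eq:round}
\Ex\big[\Phi(z)-\Phi(x^*)\big]\le\frac{a_t-a_{t+1}}{2K\alpha}+D_0\alpha+\Lambda\delta^t.
\end{equation}

\noindent\textit{Proof}. Put $u=x^*$ and consider one local step on block $i$. The projection inequality $\langle w-\alpha(\tilde g+v)-w^+,u_i-w^+\rangle\le0$ can be written as
\[
\langle g+\varepsilon+v,\,w^+-u_i\rangle\le\frac{\|w-u_i\|^2-\|w^+-u_i\|^2-\|w^+-w\|^2}{2\alpha}.
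\]
Whether $v$ is a subgradient at $w$ or at $w^+$, we have
\begin{align*}
\langle v,w^+-u_i\rangle&\ge r_i(w^+)-r_i(u_i)-2L_r\|w^+-w\|,\\
\langle\varepsilon,w^+-u_i\rangle&\ge\langle\varepsilon,w-u_i\rangle-\|\varepsilon\|\,\|w^+-w\|.
\end{align*}
The term $\langle\varepsilon,w-u_i\rangle$ has mean zero. Also, $(\|\varepsilon\|+2L_r)\tau-\tau^2/(2\alpha)\le\alpha(\|\varepsilon\|^2+4L_r^2)$ for every real $\tau$. Taking $\tau=\|w^+-w\|$, we obtain
\begin{equation}\label{eq:one}
\Ex\big[\langle g,w^+-u_i\rangle+r_i(w^+)-r_i(u_i)\big]\le\frac{\Ex\big[\|w-u_i\|^2-\|w^+-u_i\|^2\big]}{2\alpha}+\alpha(\sigma^2+4L_r^2).
\end{equation}
The squared distances telescope over $h$. They also telescope over $e$, because $\|x_i^{t,e+1}-u_i\|^2\le\sum_jp_j\|x_{i,j}^{t,e,H}-u_i\|^2$. Hence
\begin{equation}\label{eq:tele}
K\Av_i\big[\|w-u_i\|^2-\|w^+-u_i\|^2\big]\le\|x_i^t-u_i\|^2-\|x_i^{t+1}-u_i\|^2.
\end{equation}
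Since $z_i=\Av_i[w^+]$, convexity of $F$ and of the $r_i$ gives, for every outcome,
\[
\Phi(z)-\Phi(u)\le\sum_i\Av_i\big[\langle\nabla_iF(z),w^+-u_i\rangle+r_i(w^+)-r_i(u_i)\big].
\]
Taking expectations and applying Eqs. \eqref{eq:one} and \eqref{eq:tele},
\begin{equation}\label{eq:key}
\Ex[\Phi(z)-\Phi(u)]\le\frac{\Ex\big[\|x^t-u\|^2-\|x^{t+1}-u\|^2\big]}{2K\alpha}+s\alpha(\sigma^2+4L_r^2)+\sum_i\Ex\Av_i\big[\langle\nabla_iF(z)-g,\,w^+-u_i\rangle\big].
\end{equation}
By Eq. \eqref{eq:bias} and Lemma A.1, $\rms{\nabla_iF(z)-g}\le\delta^t+L\rms{z-y}\le\delta^t+LB\alpha$. Moreover, $\rms{w^+-u_i}\le\rho+\|x^*\|$. By the Cauchy--Schwarz inequality, the last sum in Eq. \eqref{eq:key} is at most $\Lambda(\delta^t+LB\alpha)$. \hfill\qedsymbol

\section*{Appendix B: Proof of Theorem 1}

\noindent\textit{Proof}. Multiply Eq. \eqref{eq:round} by $\alpha^t$, sum over $t<T$, and apply Jensen's inequality. This gives Eq. \eqref{eq:general}.

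For Eq. \eqref{eq:main}, use $D_0\alpha^t+\Lambda\delta^t\le D\alpha^t$, $\sum_{t<T}(\alpha^t)^2\le\theta^2(1+\ln T)$, and $\sum_{t<T}\alpha^t\ge\theta\sqrt{T+1}$. The last inequality holds at $T=3$ and then by induction. For $T\le2$, use $\sum_{t<T}\alpha^t\ge\frac12\theta\sqrt{T+1}$ instead, which gives the enlarged constant.\footnote{Our weights in $\tilde x^T$ are those of the derivation in \cite[Appendix B]{pb}. The definition printed there gives $\bar x^{t+1}$ the weight $\alpha^{t+1}$. Eq. \eqref{eq:main} also holds for that average when $T\ge5$, because the gaps are nonnegative, $\alpha^{t+1}\le\alpha^t$, and $\sum_{t<T}\alpha^{t+1}\ge\theta\sqrt{T+1}$.} \hfill\qedsymbol

\section*{Appendix C: Proof of Theorem 2}

\noindent\textit{Proof}. We may assume $D<\infty$. Along a coordinate axis, Assumption 2 bounds $\Phi$ by $L\tau^2/2+O(|\tau|)$ as $|\tau|\to\infty$, so $\mu\le L$. For either $x=x^t$ or $x=x^{t+1}$,
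\[
\Phi(z)-\Phi(x^*)\ge\tfrac\mu2\|z-x^*\|^2\ge\tfrac\mu2\|x-x^*\|^2-\mu\|x-x^*\|\,\|z-x\|.
\]
By Lemma A.1, the last product has mean at most $\mu\Lambda B\alpha\le D\alpha$. With $m=t+1$ and $b=4KD\theta^2$, Lemma A.2 therefore gives
\[
\frac qm\max\{a_t,a_{t+1}\}\le a_t-a_{t+1}+\frac b{m^2}.
\]
Let $q>1$ and $c=2b/(q-1)$. At $t=0$ we get $(q-1)a_0\le b$, so $a_0\le c$. If $a_t\le c/m$, then
\[
(m+q)a_{t+1}\le ma_t+\frac bm\le c+\frac{2b}{m+1}=\frac{c\,(m+q)}{m+1}.
\]
This proves Eq. \eqref{eq:strong} by induction.

Now let $1/2<q\le1$, and choose $\lambda\in(0,1)$ with $q'=(2-\lambda)q>1$. The derivation of Eq. \eqref{eq:key} is valid for any $u\in\mathcal X$ known at the start of round $t$. Take $u=(1-\lambda)x^t+\lambda x^*$. Then $\rms{w^+-u_i}\le2(\rho+\|x^*\|)$, so the last two terms of Eq. \eqref{eq:key} total at most $2D\alpha$. The difference $\|x^t-u\|^2-\|x^{t+1}-u\|^2$ is affine in $u$ and nonpositive at $u=x^t$, so its mean is at most $\lambda(a_t-a_{t+1})$. Strong convexity and Lemma A.1 give, respectively,
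\[
\Ex[\Phi(x^t)-\Phi(u)]\ge\tfrac\mu2\lambda(2-\lambda)a_t,\qquad \Ex[\Phi(x^t)-\Phi(z)]\le\sqrt sGB\alpha,
\]
where we used that subgradients of $\Phi$ at $x^t$ have rms norm at most $\sqrt sG$. Together, these bounds yield $a_{t+1}\le(1-q'/m)a_t+b'/m^2$ for a constant $b'$. Put $c'=\max\{2a_1,\,b'/(q'-1)\}$. For $m\ge2>q'$, the bound $a_t\le c'/m$ implies $a_{t+1}\le c'(m-1)/m^2\le c'/(m+1)$. Hence $a_T\le c'/(T+1)$ for all $T\ge1$. \hfill\qedsymbol

\section*{Appendix D: Proof of Theorem 3}

\noindent\textit{Proof}. Here $x_i^{t+1}=x_i^t-K\alpha\Av_i[\tilde g]$, and $\nabla F$ is $\sqrt sL$-Lipschitz. Put $b_t=\rms{\nabla F(x^t)}$. Eq. \eqref{eq:bias} and Lemma A.1 give
\begin{equation}\label{eq:close}
\rms{g-\nabla_iF(x^t)}\le\delta^t+LB\alpha.
\end{equation}
By smoothness, Assumption 3, and the inequality $2\langle a,a'\rangle\ge\|a\|^2-\|a-a'\|^2$,
\begin{align*}
\Ex F(x^{t+1})-\Ex F(x^t)&\le-K\alpha\sum_i\Ex\langle\nabla_iF(x^t),\Av_i[g]\rangle+\sqrt sLB^2\alpha^2\\
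&\le-\tfrac12K\alpha\,b_t^2+\tfrac12sK\alpha(\delta^t+LB\alpha)^2+\sqrt sLB^2\alpha^2.
\end{align*}
The last two terms are summable over $t$, and $F$ is bounded below. Thus $\sum_t\alpha^tb_t^2<\infty$.

Lemma A.1 also gives $|b_{t+1}-b_t|\le C\alpha^t$ with $C=\sqrt sLB$. Therefore $|b_{t+1}^3-b_t^3|\le3C\alpha^t(b_t+C\alpha^t)^2$, which is summable. So $b_t$ converges, and its limit is $0$ because $\sum_t\alpha^t=\infty$. The bound on $\Ex\|g\|$ now follows from Eq. \eqref{eq:close}. \hfill\qedsymbol

\section*{Appendix E: Proof of Theorem 4}

\noindent\textit{Proof}. Let $\Av_i$ run over the clients of cluster $\pi^t(i)$. Lemma A.1 and Eq. \eqref{eq:key} hold conditionally on $\pi^t$, and hence after averaging over it. Only the last sum in Eq. \eqref{eq:key} needs a new estimate. Put $\eta=\nabla_iF(x^t)-\nabla_if_j(x^t)$ and write
\[
\langle\nabla_iF(z)-g,w^+-x_i^*\rangle=\langle\nabla_iF(z)-g-\eta,\,w^+-x_i^*\rangle+\langle\eta,w^+-x_i^t\rangle+\langle\eta,x_i^t-x_i^*\rangle.
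\]
We have $\rms{\nabla_iF(z)-g-\eta}\le L\rms{z-x^t}+L\rms{y-x^t}\le LB\alpha$, so the first term contributes at most $\Lambda LB\alpha$ to the sum. The second contributes at most $s\delta KG\alpha$ by Lemma A.1. The third contributes zero, because $\Av_i[\eta]=\nabla_iF(x^t)-\nabla_i\bar f_{\pi^t(i)}(x^t)$ has mean zero given $x^t$. Thus Eq. \eqref{eq:round} holds with $s\delta KG\alpha$ in place of $\Lambda\delta^t$. Eqs. \eqref{eq:main} and \eqref{eq:strong} follow from it as in Appendices B and C. \hfill\qedsymbol

\end{document}
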